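# The Le Cam distance between a case-control study and its superpopulation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods for secondary analysis are often derived by treating a case-control sample as a random sample of the same size from a superpopulation. We ask whether the two are asymptotically the same statistical experiment. Suppose that the case fraction has a limit in $(0,1)$, that some variables have an unrestricted and possibly diffuse distribution, and that the conditional law of the others, including disease status, is uniformly consistently estimable in a chi-square sense. If the unrestricted variables can explain up to a fraction $R^2\in(0,1)$ of the variance of disease status, the answer is no, and we find the exact limits of both Le Cam deficiencies. The superpopulation imitates the study with error equal to the total variation distance between two normal laws. The reverse imitation has a larger error, equal to the distance between a normal and a skew-normal law. We apply the results to linear secondary regression with bounded coefficients. With $p$ binary covariates, $N$ subjects and a compact single-index class of error densities, equivalence holds if and only if $2^p/N\to0$.

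**MSC 2020 subject classifications:** 62B15, 62G20.

**Keywords and phrases:** Asymptotic equivalence, case-control study, deficiency, dimension reduction, secondary analysis, superpopulation.

## 1. Introduction

A case-control study draws $N_1$ diseased and $N_0$ non-diseased subjects separately. Its primary analysis relates disease to covariates by logistic regression (Prentice and Pyke, 1979). A secondary analysis uses the same data to regress one covariate $Y$ on the others, $\mathbf X$. Because the group sizes are fixed, the observations are not identically distributed. Ma (2010), Ma and Carroll (2016) and Liang et al. (2018) therefore introduce a superpopulation, in which cases and controls occur in the ratio $N_1/N_0$, and work with a random sample of size $N=N_0+N_1$ from it.

The existing justifications of this device concern first-order estimation theory. Breslow et al. (2000) use random group sizes to establish the efficiency of logistic regression. Ma (2010) regards the real sample as a slightly contaminated superpopulation sample and shows that efficiency carries over. These arguments do not say whether every risk attainable in the superpopulation is attainable in the real study. Liang et al. (2018) use dimension reduction to protect their estimator from the curse of dimensionality, and it is natural to ask whether the superpopulation itself is subject to such a curse.

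In this paper, we answer these questions using the deficiency of Le Cam (1964). Let $W$ be the part of a record whose distribution is unrestricted and may be diffuse. Suppose that the law of the rest given $W$ is estimable. Let $R^2\in(0,1)$ be the supremum, over the model, of the fraction of the superpopulation variance of disease status explained by $W$, and put $r^2=R^2/(1-R^2)$. Under Conditions C1 and C2 below, we prove that

$$
\begin{aligned}
\delta(\text{superpopulation},\ \text{study})&\to\|\mathcal L(G+r\xi)-\mathcal L(G)\|,\\
\delta(\text{study},\ \text{superpopulation})&\to\|\mathcal L(G+r|\xi|)-\mathcal L(G)\|.
\end{aligned}
$$

Here $G$ and $\xi$ are independent standard normal variables and $\|\cdot\|$ is total variation distance. When the regression errors are only required to have conditional mean zero and a bounded first absolute moment, $W=(\mathbf X,Y)$. Under a compact single-index model for the errors, $W=\mathbf X$, so the contribution of $Y$ disappears. For binary covariates in the latter model, equivalence is lost at dimension $\log_2N$.

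The closest earlier work concerns the information in additional observations (Le Cam, 1974; Mammen, 1986; Low and Zhou, 2007), also called sample amplification (Axelrod et al., 2020, 2022). We borrow two ideas from it: hiding synthetic records by shuffling, and using a random support for lower bounds. Amplification already suggests equivalence when the whole distribution is estimable. Its lower bounds do not apply directly here, because our samples have the same size and a disease model allows records to be moved between groups. Han and Niles-Weed (2024) bound divergences between permutation mixtures and their independent counterparts, which covers the two samples with labels removed. To our knowledge, the exact deficiencies, their asymmetry, and the necessity of the dimension condition are new.

Our results do not contradict the limiting distributions or efficiency bounds obtained from the superpopulation. They determine how far the device extends beyond such calculations.

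## 2. Methodology

### 2.1. Background

Let $Z$ be a covariate record in a standard Borel space, which may depend on $N$. Let $D\in\{0,1\}$ be disease status and $F_d$ the law of $Z$ given $D=d$, with expectation $E_d$. The parameter is $\theta=(F_0,F_1)\in\Theta_N$. Write $q_d=N_d/N$ and $v=q_0q_1$. We assume throughout that $q_1\to q_*\in(0,1)$. The superpopulation is the law $Q(dz,d)=q_dF_d(dz)$.

Let $P_{k,\theta}$ be the law of a data set of $k$ cases and $N-k$ controls, all independent. Let $\mathrm{Bin}(k)$ denote the Binomial$(N,q_1)$ probabilities. The order in which cases and controls arrive carries no information, so the case-control and superpopulation experiments are

$$
\mathcal C_N=\{P_{N_1,\theta}:\theta\in\Theta_N\},\qquad
\mathcal S_N=\Big\{\sum_k\mathrm{Bin}(k)P_{k,\theta}:\theta\in\Theta_N\Big\}.
$$

We write $K$ for the number of cases and $\xi_k=(k-N_1)/\sqrt{Nv}$.

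For experiments $\mathcal E=\{P_\theta\}$ and $\mathcal E'=\{P'_\theta\}$, the deficiency is

$$
\delta(\mathcal E,\mathcal E')=\inf_M\sup_\theta\|MP_\theta-P'_\theta\|,
$$

where $M$ ranges over Markov kernels and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. For losses in $[0,1]$, it bounds the increase in risk needed to transfer a procedure from $\mathcal E'$ to $\mathcal E$. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

### 2.2. The Discrimination Index and Two Constants

Let $W=W(Z)$ take values in a standard Borel space, and let $s(w)=Q(D=1\mid W=w)$. Define

$$
R^2(\theta)=\frac{\mathrm{var}_Q\{s(W)\}}{v}=E_1s-E_0s,\qquad
\rho(\theta)=\Big\{\frac{R^2(\theta)}{1-R^2(\theta)}\Big\}^{1/2}.
$$

Thus $R^2$ is the coefficient of discrimination of Tjur (2009), computed in the superpopulation. With $G$ and $\xi$ as in Section 1, put

$$
\tau(r)=\|\mathcal L(G+r\xi)-\mathcal L(G)\|,\qquad
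\psi(r)=\|\mathcal L(G+r|\xi|)-\mathcal L(G)\|.
$$

The law of $G+r|\xi|$ is skew-normal. For $r>0$, its likelihood ratio to $\mathcal L(G)$ at $z$ is $E\exp(r|\xi|z-r^2\xi^2/2)$, which increases strictly from $0$ to $\infty$. Let $z_r$ be the point at which it equals one. Let $x_r>0$ be the point at which the densities of $G$ and $G+r\xi$ cross. Then

$$
\begin{aligned}
\tau(r)&=\mathrm{pr}(|G|\le x_r)-\mathrm{pr}(|G+r\xi|\le x_r),\\
\psi(r)&=\mathrm{pr}(G+r|\xi|>z_r)-\mathrm{pr}(G>z_r).
\end{aligned}\tag{2.1}
$$

Both functions are continuous and increasing, and vanish at zero. The variables $G+r\xi$ and $G+r|\xi|$ have equally distributed absolute values, while the optimal event for $\psi$ is not symmetric. Hence $\tau(r)<\psi(r)$ for $r>0$.

Taylor expansion gives $\tau(r)\sim r^2/\sqrt{2\pi\mathrm e}$ and $\psi(r)\sim r/\pi$ as $r\to0$. The pair $(\tau,\psi)$ is about $(0.025,0.10)$ when $R^2=0.1$, and about $(0.17,0.28)$ when $R^2=0.5$.

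## 3. Approach via Relabelling

### 3.1. Background

To pass from one experiment to the other, we must move about $\sqrt N$ subjects between groups. We do so without changing any value of $W$. This requires an estimate of $g(\cdot\mid w)$, the conditional law of $(Z,D)$ given $W=w$ under $Q$. Write $Q_W$ for the law of $W$.

**C1.** From $n=o(N)$ cases and $n$ controls, one can construct a sub-probability kernel $\widehat g(\cdot\mid w)$, concentrated on $\{W(z)=w\}$, such that $\int\widehat g(\cdot\mid w)Q_W(dw)$ has a density $\widehat\ell$ with respect to $Q$. Moreover, $E_Q(\widehat\ell-1)^2\to0$ in probability, uniformly over $\Theta_N$.

No rate of convergence is required. When $W=Z$, C1 concerns only the disease model. When $W$ is constant, it concerns the whole distribution.

### 3.2. Algorithm

The following kernel $M_{k,k'}$ changes the number of cases from $k$ to $k'\ge k$. For $k'<k$, exchange the roles of the groups.

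1. Compute $\widehat g$ from the first $n$ records of each group. Leave these training records in place.
2. Visit the other controls in order. For a control with $W=w$, draw from $\widehat g(\cdot\mid w)$, treating missing mass as a failed draw. If the draw is a case, remove the control and add the drawn case. Otherwise keep the original control.
3. Stop after $k'-k$ conversions. Randomly permute the non-training records within each group.

If there are too few records to complete these steps, return an arbitrary fixed data set.

To imitate $\mathcal C_N$ from $\mathcal S_N$, apply $M_{K,N_1}$. To imitate $\mathcal S_N$ from $\mathcal C_N$, apply $M_{N_1,K'}$, where $K'$ is drawn independently of the data with

$$
\mathrm{pr}(K'=k)\propto\mathrm{Bin}(k)h_r(\xi_k),\qquad
h_r(x)=\exp(rz_r|x|-r^2x^2/2).\tag{3.1}
$$

Here $r$ is an upper bound for $\rho$, and $h_0\equiv1$. For $r>0$, the limiting law of $\xi_{K'}$ is bimodal, although the count being imitated is binomial.

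## 4. Distribution Theory

The first theorem bounds the error of the algorithm. All proofs are in Appendix A.

**Theorem 1.** *Suppose that C1 holds and that $\rho(\theta)\le r<\infty$ on $\Theta_N$. Then*

$$
\limsup\delta(\mathcal S_N,\mathcal C_N)\le\tau(r),\qquad
\limsup\delta(\mathcal C_N,\mathcal S_N)\le\psi(r).
$$

For the converse, we need to express that the distribution of $W$ is unrestricted. For a function $b\ge0$, let $\theta^b$ be the pair of laws $F_d^b(dz)=b\{W(z)\}F_d(dz)/E_db$.

**C2.** There are $\theta_N\in\Theta_N$ and constants $0<\rho_*<r$ such that $\rho(\theta_N)\to\rho_*$ and, under $\theta_N$, $N\sup_wQ(W=w)\to0$. Moreover, $\theta_N^b$ lies in the total variation closure of $\Theta_N$ whenever $0\le b\le3$, $\min_dE_db\ge1/2$ and $\rho(\theta_N^b)<r$.

**Theorem 2.** *Under C2,*

$$
\liminf\delta(\mathcal S_N,\mathcal C_N)\ge\tau(\rho_*),\qquad
\liminf\delta(\mathcal C_N,\mathcal S_N)\ge\psi(\rho_*).
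$$

*Consequently, if the assumptions of Theorem 1 hold and C2 holds with $\rho_*$ arbitrarily close to $r$, then*

$$
\delta(\mathcal S_N,\mathcal C_N)\to\tau(r),\qquad
\delta(\mathcal C_N,\mathcal S_N)\to\psi(r),\qquad
\Delta(\mathcal C_N,\mathcal S_N)\to\psi(r).\tag{4.1}
$$

**Remark 1.** The proof explains the asymmetry. A kernel cannot invent or duplicate many values of $W$ without being detected, so it cannot appreciably change the total risk $\sum_is(W_i)$. This total is more variable in the superpopulation, which accounts for $\tau$. In the superpopulation it is also correlated with the number of cases. The holder of a case-control sample cannot tell whether the total is above or below its unknown mean, and so cannot reproduce this correlation. That raises $\tau$ to $\psi$.

## 5. Application to Secondary Analysis

Let $Z=(\mathbf X,Y)$, where $\mathbf X$ takes values in $\mathcal X=[-1,1]^p$ or $\mathcal X=\{-1,1\}^p$. The dimension $p\ge1$ may depend on $N$. In the true population, let $\pi_d=\mathrm{pr}(D=d)$ and assume

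$$
\mathrm{pr}(D=d\mid\mathbf x,y)=H(d,\mathbf x,y)
=\frac{\exp\{d(\alpha_c+\mathbf x^{\rm T}\boldsymbol\alpha_1+y\alpha_2)\}}{1+\exp(\alpha_c+\mathbf x^{\rm T}\boldsymbol\alpha_1+y\alpha_2)},
$$

$$
Y=\beta_0+\mathbf X^{\rm T}\boldsymbol\beta_1+\epsilon,\qquad E_{\rm true}(\epsilon\mid\mathbf X)=0.
$$

The full coefficient vectors satisfy $\|\boldsymbol\alpha\|_1,\|\boldsymbol\beta\|_1\le C$ for a fixed $C$. The density or mass function $\eta_1$ of $\mathbf X$ is arbitrary. We consider two models for the conditional error density $\eta_2(\epsilon,\mathbf x)$.

*Mean model.* The density $\eta_2$ is otherwise arbitrary, subject to $E_{\rm true}|\epsilon|\le C$. This is a version of the model of Ma and Carroll (2016). We take $W=(\mathbf X,Y)$.

*Index model.* Here $\eta_2(\epsilon,\mathbf x)=\eta(\epsilon,\mathbf x^{\rm T}\omega)$, with $\|\omega\|_1\le C$ and $\eta\in\mathcal H$. The class $\mathcal H$ is a fixed nonempty set of positive continuous functions on $\mathbb R^2$, compact under locally uniform convergence, and each $\eta(\cdot,u)$ is a density with mean zero. This is a compact version of the mechanism in Proposition 1 of Liang et al. (2018). We take $W=\mathbf X$.

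Fix $r>0$. In either model, let $\Theta_N$ consist of the resulting pairs $(F_0,F_1)$ with $\rho(\theta)<r$. In both theorems below we assume $C\ge C_0(r,q_*)$, a constant defined in Appendix A.4. It ensures that the coefficient bound allows values of $\rho$ near $r$.

**Theorem 3.** *Let $p=o(N)$. The limits (4.1) hold*

*(a) in the mean model, for either choice of $\mathcal X$;*

*(b) in the index model, if $\mathcal X=[-1,1]^p$, or if $\mathcal X=\{-1,1\}^p$ and $2^p/N\to\infty$.*

In part (a), $r$ bounds the joint discrimination of $\mathbf X$ and $Y$. In part (b), it bounds only that of $\mathbf X$. Thus, under the index model, the distance is small whenever $\mathbf X$ is a weak predictor of disease, even if $Y$ is a strong one.

**Theorem 4.** *Consider the index model.*

*(a) If $\mathcal X=\{-1,1\}^p$, then $\Delta(\mathcal C_N,\mathcal S_N)\to0$ if and only if $2^p/N\to0$. If $\liminf2^p/N>0$, both deficiencies have positive lower limits.*

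*(b) Let $\mathcal X=[-1,1]^p$ with $p$ fixed. If $\eta_1$ is further restricted to a fixed set of positive continuous densities that is compact in the supremum norm, then $\Delta(\mathcal C_N,\mathcal S_N)\to0$.*

## 6. Discussion

When the whole distribution is estimable in the sense of C1, Theorem 1 with constant $W$ justifies the superpopulation for every problem with uniformly bounded loss, including nonregular ones. The transferred procedure first applies the algorithm of Section 3.2. Under C2 no such general transfer is possible, and the larger error occurs in the direction needed in practice, from the real study to the superpopulation.

The gap is nevertheless worth few observations. If the source sample has $m_N$ extra subjects in each group, or in total for the superpopulation, and $m_N/\sqrt N\to\infty$, then discarding records produces the other sample with probability tending to one. This is why first-order efficiency theory does not detect the gap.

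Two questions remain open. We have not found the limiting deficiencies when $2^p/N$ has a finite positive limit. Also, our lower bound for the mean model uses the absence of a uniform bound on higher error moments. If such a bound is imposed, the upper bounds remain valid, but we do not claim that they are sharp.

## Appendix A: Technical Arguments

### A.1. Lemmas

Put $\lambda=E_Q\{s(1-s)\}$ and $\sigma^2=\sum_dq_d\mathrm{var}_d(s)$. Since $E_Qs=q_1$, direct calculation gives

$$
\lambda=v(1-R^2),\quad \sigma^2=vR^2(1-R^2),\quad
E_0s=\frac\lambda{q_0},\quad E_1(1-s)=\frac\lambda{q_1},\quad
\rho^2=\frac{v\sigma^2}{\lambda^2}.\tag{A.1}
$$

**Lemma 1.** *We have $Eh_r(\xi)=1$ and, for $0\le\rho\le r$,*

$$
E\{1-h_r(\xi)\exp(-\rho\xi G-\rho^2\xi^2/2)\}_+\le\psi(r).
$$

*Proof.* The case $r=0$ is trivial. For $r>0$, the first claim is the definition of $z_r$. For $c>0$, the quantity $E\{1-c\exp(aG-a^2/2)\}_+$ is nondecreasing in $|a|$, by Jensen's inequality for the exponential Brownian martingale. We may therefore take $\rho=r$, and by symmetry replace $\xi G$ by $|\xi|G$.

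The expression in braces is then positive exactly when $G+r|\xi|>z_r$. Given $\xi$, the density $\exp(-r|\xi|G-r^2\xi^2/2)$ makes $G+r|\xi|$ standard normal. The expectation is thus $\mathrm{pr}(G+r|\xi|>z_r)-Eh_r(\xi)\,\mathrm{pr}(G>z_r)=\psi(r)$. □

**Lemma 2.** *Draw $m$ records with density $f$ relative to $F$ and $\nu-m$ records from $F$, independently, and permute them at random. Let $L$ be the resulting density relative to $F^{\otimes\nu}$. All these objects may depend on $\nu\to\infty$. Suppose that $m=O(\sqrt\nu)$, that $\chi=\|f-1\|_2^2=O(1)$, and that*

$$
\|m\nu^{-1/2}(f-1)-u\|_2\to0
$$

*for uniformly bounded functions $u=u_\nu$ with $F$-mean zero, where norms are in $L^2(F)$. Then*

$$
L-\exp\Big\{\nu^{-1/2}\sum_{i=1}^\nu u(Z_i)-\|u\|_2^2/2\Big\}\to0\quad\text{in }L^2(F^{\otimes\nu}).
$$

*Proof.* Let $V_i$ be the $i$th elementary symmetric polynomial in $f(Z_1)-1,\dots,f(Z_\nu)-1$. The $V_i$ are orthogonal, with $EV_i^2=\binom\nu i\chi^i$. Writing $(m)_i$ for the falling factorial,

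$$
L=\sum_i\frac{(m)_i}{(\nu)_i}V_i,\qquad
L':=\prod_i\Big[1+\frac m\nu\{f(Z_i)-1\}\Big]=\sum_i\Big(\frac m\nu\Big)^iV_i.
$$

These coincide when $m=0$. For $m\ge1$, we have $0\le(m/\nu)^i-(m)_i/(\nu)_i\le(m/\nu)^i\,i(i-1)/(2m)$. Hence

$$
E(L-L')^2\le\frac{\chi}{4\nu}\sum_{i\ge2}\frac{i^4}{i!}\Big(\frac{m^2\chi}{\nu}\Big)^{i-1}\to0.
$$

Let $L''$ be the exponential in the statement. Each of $EL'^2$, $EL'L''$ and $EL''^2$ factorizes over the records. Expanding $\exp(u/\sqrt\nu)$ to second order shows that each equals $\exp(\|u\|_2^2)+o(1)$. Thus $E(L'-L'')^2\to0$. □

**Lemma 3.** *Assume the conditions of Theorem 1, and let*

$$
U=\frac{\sqrt v}{\lambda\sqrt N}\sum_{i=1}^N\{s(W_i)-E_{D_i}s\},\qquad x=\xi_{k'}-\xi_k.
$$

*Fix $A<\infty$. Uniformly in $\theta$ and in $|\xi_k|,|\xi_{k'}|\le A$, the law $M_{k,k'}P_{k,\theta}$ is within $o(1)$ in total variation of the measure with density $\exp\{-xU-\rho(\theta)^2x^2/2\}$ relative to $P_{k',\theta}$.*

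*Proof.* Exchanging the groups changes the signs of both $x$ and $U$, so we may assume $j=k'-k\ge0$. Condition on the training records. By C1, apart from an event of probability $o(1)$, $E_Q(\widehat\ell-1)^2$ is bounded by a deterministic sequence tending to zero.

A visited control with $W=w$ is converted with probability $\widehat s(w)=E_Q(D\widehat\ell\mid W=w)$, and $\widehat s-s\to0$ in $L^2(Q)$. The overall conversion probability is therefore

$$
\widehat a=E_0\widehat s=\lambda/q_0+o(1)=q_1/\{1+\rho(\theta)^2\}+o(1),
$$

which is bounded away from zero and one.

With an unlimited supply of controls, the number $m$ visited but not converted is negative binomial, with mean $j(1-\widehat a)/\widehat a$ and variance $O(\sqrt N)$. With probability tending to one, $m$ is within $N^{1/3}$ of its mean, and the actual supply then suffices. Condition on such an $m$.

The converted, the visited but unconverted, and the unvisited records are independent random samples. Unvisited records keep their original laws. The law of $W$ among controls is $(1-s)Q_W/q_0$, so the first two samples have densities

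$$
f_1=\frac{(1-s)\widehat\ell(\cdot,1)}{E_1\{(1-s)\widehat\ell(\cdot,1)\}}\ \text{ relative to }F_1,\qquad
f_0=\frac{1-\widehat s}{1-\widehat a}\ \text{ relative to }F_0.
$$

By (A.1), in $L^2(F_1)$ and $L^2(F_0)$ respectively,

$$
j(f_1-1)=-\frac{jq_1}\lambda(s-E_1s)+o(\sqrt N),\qquad
m(f_0-1)=-\frac{jq_0}\lambda(s-E_0s)+o(\sqrt N).
$$

Output group $d$ has $\nu_d=q_dN\{1+o(1)\}$ non-training records. Apply Lemma 2 to it with $u_d=-j\sqrt{\nu_d}(s-E_ds)/(\lambda N)$. Since $j=x\sqrt{Nv}$, the two linear terms add up to the non-training part of $-xU$. Also, $\sum_d\|u_d\|_2^2=\rho(\theta)^2x^2+o(1)$ by (A.1).

The training records contribute $O_p(\sqrt{n/N})=o_p(1)$ to $U$. By Hoeffding's inequality, both parts of $U$ have uniformly bounded exponential moments of each fixed order. We may therefore restore the training contribution and the exceptional events at a cost of $o(1)$ in $L^1$. Averaging over $m$ and the training records finishes the proof. □

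### A.2. Proof of Theorem 1

It suffices to consider sequences $\theta_N$ with $\rho(\theta_N)\to\rho\le r$. By (A.1) and Lindeberg's theorem, $U\Rightarrow\rho G$ under $P_{k,\theta_N}$ whenever $\xi_k$ is bounded. Hence $(\xi_K,U)\Rightarrow(\xi,\rho G)$ under $\mathcal S_N$.

We use the following fact. If $P$ and $P'$ are probability measures and $P'$ is at least the measure with density $L$ relative to $P$, up to a total variation error $o(1)$, then $\|P'-P\|\le E_P(1-L)_++o(1)$.

For the passage from $\mathcal S_N$ to $\mathcal C_N$, Lemma 3 allows

$$
L=\sum_{|\xi_k|\le A}\mathrm{Bin}(k)\exp(\xi_kU-\rho^2\xi_k^2/2).
$$

Letting $N\to\infty$ and then $A\to\infty$ bounds the error by

$$
E\big[1-E\{\exp(\rho\xi G-\rho^2\xi^2/2)\mid G\}\big]_+=\tau(\rho)\le\tau(r).
$$

The equality holds because the inner expectation is the likelihood ratio of $G+\rho\xi$ to $G$.

For the reverse passage, $h_r$ is bounded and continuous, so the normalizing constant in (3.1) tends to one. Lemma 3 allows

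$$
L=I(|\xi_K|\le A)\,h_r(\xi_K)\exp(-\xi_KU-\rho^2\xi_K^2/2).
$$

Taking the same limits and applying Lemma 1 gives the bound $\psi(r)$. □

### A.3. Proof of Theorem 2

Throughout this proof, $s$, $\sigma$, $Q$ and $E_d$ refer to $\theta_N$. By (A.1), $\sigma$ is bounded away from zero.

*Step 1: a prior.* Let $\gamma_N=\max\{N\sup_wQ(W=w),N^{-1}\}\to0$. Partition the range of $W$ into finitely many cells $c$, each with $Q$-mass at most $2\gamma_N/N$, on each of which $s$ varies by at most $1/N$. Let $s_c$ be a value of $s$ on $c$, and let $c(w)$ be the cell containing $w$.

Set $B_c=1$ for one cell of positive $F_0$-mass and one of positive $F_1$-mass. Let the other $B_c$ be independent Bernoulli$(1/2)$ variables. Independently, let $t$ be uniform on $[-A,A]$. The random parameter is $\theta_N^b$, where

$$
b(w)=2B_{c(w)}\exp\Big\{t\,\frac{s(w)-q_1}{\sigma\sqrt N}\Big\}.
$$

For $f\in\{1,s,s^2\}$ and $d=0,1$, the difference $E_d(2B_{c(W)}f)-E_df$ has prior mean and variance $O(\gamma_N/N)$. Call $B$ *typical* if all six differences are at most $\gamma_N^{1/4}/\sqrt N$ in absolute value. By Chebyshev's inequality, this has probability tending to one. Statements below about a fixed $b$ hold uniformly over typical $B$ and $|t|\le A$.

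For large $N$ we have $b\le3$, and $E_db\to1$. Reweighting multiplies the odds of disease given $W$ by $E_0b/E_1b\to1$. Also,

$$
E_d^bs=E_ds+\frac{t\,\mathrm{var}_d(s)}{\sigma\sqrt N}+o(N^{-1/2}),\qquad
\mathrm{var}_d^b(s)=\mathrm{var}_d(s)+o(1).\tag{A.2}
$$

Hence $\rho(\theta_N^b)\to\rho_*<r$, and C2 places $\theta_N^b$ in the closure of $\Theta_N$. For fixed $N$, the error of any kernel is continuous in $(F_0,F_1)$ under total variation. Its supremum over $\Theta_N$ is therefore at least its prior average minus $o(1)$.

Define $T=\sum_i\{s(W_i)-q_1\}/(\sigma\sqrt N)$. By (A.1) and (A.2), under $P_{k,\theta_N^b}$ with $\xi_k$ bounded, $T$ has mean $t+\rho_*\xi_k+o(1)$ and variance $1+o(1)$. Thus

$$
T-t\Rightarrow G\ \text{ under }\mathcal C_N,\qquad
(\xi_K,T-t)\Rightarrow(\xi,G+\rho_*\xi)\ \text{ under }\mathcal S_N.\tag{A.3}
$$

*Step 2: a kernel cannot change $T$ undetected.* For a data set with cell counts $n_c$, let $O$ be the set of occupied cells, and put

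$$
J_1=\sum_c(n_c-1)_+,\qquad J_s=\sum_cs_c(n_c-1)_+.
$$

Then

$$
N=|O|+J_1,\qquad\Big|\sum_is(W_i)-\sum_{c\in O}s_c-J_s\Big|\le1.\tag{A.4}
$$

Let $\mathcal G_b$ be the set of data sets that satisfy two requirements. Every occupied cell has $B_c=1$, and both $J_1$ and $J_s$ are within $\gamma_N^{1/4}\sqrt N$ of their means under $P_{N_1,\theta_N^b}$.

Replacing one record by an independent draw from either group changes each $J$ by at most one. It changes nothing unless the old or new record shares a cell with another record, an event of probability $O(\gamma_N)$. The Efron–Stein inequality therefore gives $\mathrm{var}(J)=O(N\gamma_N)$ under $\mathcal C_N$. A superpopulation sample can be coupled to a case-control sample by replacing $|K-N_1|$ records, and the expected absolute change in each $J$ is then $O(\gamma_N\sqrt N)$. Hence $\mathcal G_b$ has probability tending to one in both experiments.

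Now draw $b$ from the full prior and $\mathcal D$ from either experiment. Let $\mathcal D'$ be the output of any kernel, with occupied set $O'$. Given $K$, the likelihood of $b$ is proportional to

$$
\frac{\prod_ib(W_i)}{(E_1b)^K(E_0b)^{N-K}}.
$$

For $c\notin O$, switching $B_c$ from zero to one leaves the numerator unchanged and cannot decrease the denominator. Apart from the two fixed cells, the posterior probability that $B_c=1$, given $t$ and all the other indicators, is therefore at most $1/2$. Since $\mathcal D'$ is independent of $(B,t)$ given $\mathcal D$,

$$
\mathrm{pr}(\mathcal D'\in\mathcal G_b,\ |O'\setminus O|>2+\log N)\le2^{-\log N}.
$$

Suppose that both data sets lie in $\mathcal G_b$ and that $|O'\setminus O|\le2+\log N$. The first part of (A.4) gives $|O\setminus O'|=o(\sqrt N)$. The second part then gives $T(\mathcal D')-T(\mathcal D)=o(1)$. Thus, for every $e>0$ and uniformly over kernels,

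$$
\mathrm{pr}\{\mathcal D'\in\mathcal G_b,\ |T(\mathcal D')-T(\mathcal D)|>e\}\to0.\tag{A.5}
$$

*Step 3: from $\mathcal S_N$ to $\mathcal C_N$.* Consider the event $\mathcal G_b\cap\{|T-t|\le x_{\rho_*}\}$. By (A.3), its probability for a case-control sample tends to $\mathrm{pr}(|G|\le x_{\rho_*})$. By (A.3) and (A.5), its prior-averaged probability for the output of any kernel is at most $\mathrm{pr}(|G+\rho_*\xi|\le x_{\rho_*})+o(1)$. The first bound follows from (2.1).

*Step 4: from $\mathcal C_N$ to $\mathcal S_N$.* Let $S=1$ if $K\ge N_1$ and $S=-1$ otherwise. Consider the event $\mathcal G_b\cap\{S\cdot(T-t)>z_{\rho_*}\}$. By (A.3), its probability for a superpopulation sample tends to $\mathrm{pr}(G+\rho_*|\xi|>z_{\rho_*})$.

Fix $z<z_{\rho_*}$. By (A.5), the prior-averaged probability of this event for the output of a kernel is at most

$$
\mathrm{pr}[S(\mathcal D')\{T(\mathcal D)-t\}>z]+o(1).\tag{A.6}
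$$

Given a typical $B$, the case-control likelihood ratio of $t$ to $0$ is $\exp(tT)/E_{t=0}\exp(tT)$. This equals $\exp\{tT-t^2/2+o(1)\}$, because the summands of $T$ are $O(N^{-1/2})$. Whichever sign the kernel chooses, (A.6) is therefore at most $E_{t=0}\Psi(T)+o(1)$, where

$$
\Psi(x)=\max_\pm\frac1{2A}\int_{-A}^A\exp(tx-t^2/2)\,I\{\pm(x-t)>z\}\,dt.
$$

The function $\Psi$ is continuous and bounded by $\exp(A|x|)$, and $T$ has bounded exponential moments. Thus $E_{t=0}\Psi(T)\to E\Psi(G)$. With $\phi$ the standard normal density,

$$
\begin{aligned}
E\Psi(G)&=\int\max_\pm\frac1{2A}\int_{-A}^A\phi(x-t)\,I\{\pm(x-t)>z\}\,dt\,dx\\
&\le(1+A^{-1/2})\,\mathrm{pr}(G>z)+\mathrm{pr}(|G|>A^{1/2}).
\end{aligned}
$$

To obtain the inequality, bound the integrand by $\mathrm{pr}(G>z)/(2A)$ when $|x|\le A+A^{1/2}$, and drop the indicator elsewhere. Let $A\to\infty$ and $z\uparrow z_{\rho_*}$. The second bound follows from (2.1).

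Finally, (4.1) follows from Theorem 1 and the continuity of $\tau$ and $\psi$. □

### A.4. Proof of Theorem 3

*Verification of C1.* The errors are uniformly tight. In the mean model this follows from Markov's inequality. In the index model it follows from Scheffé's lemma and the compactness of $\mathcal H\times[-C,C]$. Hence $\pi_0$ and $\pi_1$ are bounded away from zero, and $Q(|Y|>y_0)\to0$ uniformly as $y_0\to\infty$.

In the mean and index models respectively, $g$ has density

$$
g(d\mid\mathbf x,y)\propto\frac{q_d}{\pi_d}H(d,\mathbf x,y),\qquad
g(y,d\mid\mathbf x)\propto\frac{q_d}{\pi_d}H(d,\mathbf x,y)\,\eta(y-\beta_0-\mathbf x^{\rm T}\boldsymbol\beta_1,\mathbf x^{\rm T}\omega).
$$

Each is a positive continuous function of $y$, of the indices $\mathbf x^{\rm T}\boldsymbol\alpha_1$, $\mathbf x^{\rm T}\boldsymbol\beta_1$ and $\mathbf x^{\rm T}\omega$, and of $(\alpha_c,\alpha_2,\beta_0,\pi_1,q_1,\eta)$. The normalizing constant is continuous by Scheffé's lemma. On $\{|y|\le y_0\}$, these arguments range over a compact set that does not depend on $p$. The ratio of any two such densities is therefore at most a constant $\Lambda=\Lambda(y_0)\ge1$ there.

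Fix $e>0$. An $\ell_1$-ball in $\mathbb R^p$ has $\ell_1$-nets of any fixed radius with $\exp\{O(p)\}$ points. By uniform continuity, the truncated densities $g^\circ=gI(|y|\le y_0)$ contain a net $\{g_l\}$ of size $\exp\{O(p)\}$ that approximates every $g^\circ$ within $e$ in $L^1$, uniformly in $w$.

We select from this net by the method of Yatracos (1985). Choose $n=o(N)$ with $n/p\to\infty$. Let $Q_n$ be the empirical law of the training records, with group $d$ given total weight $q_d$. Put $A_{ij}=\{g_i>g_j\}$, and let $\widehat g$ be a $g_l$ that minimizes

$$
\max_{i,j}\big|Q_n(A_{ij})-(Q_{n,W}\otimes g_l)(A_{ij})\big|.
$$

By Hoeffding's inequality and a union bound, all these differences are within $e$ of their expectations with probability tending to one, uniformly in $\theta$.

On this event, the population criterion is at most $e$ at a net point $g_*$ within $e$ of $g^\circ$, and so at most $3e$ at $\widehat g$. Using the sets $\{\widehat g>g_*\}$ and $\{g_*>\widehat g\}$ shows that the $Q_W$-averaged $L^1$ distance from $\widehat g$ to $g_*$ is at most $8e$. Its distance to $g^\circ$ is thus at most $9e$. Since $\widehat\ell=\widehat g/g\le\Lambda$,

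$$
E_Q(\widehat\ell-1)^2\le Q(|Y|>y_0)+9\Lambda e.\tag{A.7}
$$

Letting $y_0\to\infty$ and $\Lambda e\to0$ sufficiently slowly gives C1.

*Verification of C2.* If $f_d$ is the density of $W$ in group $d$, then

$$
1-R^2=\int\frac{f_0f_1}{q_0f_0+q_1f_1}.
$$

Hence $R^2$ is continuous in $q_1$ and, under total variation, in $(F_0,F_1)$.

Take $\mathbf X$ uniform on $\mathcal X$, $\boldsymbol\beta=0$ and $\alpha_c=0$. In the index model, take $\boldsymbol\alpha_1=(a,0,\dots,0)^{\rm T}$, $\alpha_2=0$, $\omega=0$ and any $\eta\in\mathcal H$. In the mean model, take $\boldsymbol\alpha_1=0$, $\alpha_2=a$ and independent standard normal errors.

In each case, $\rho(\theta_N)$ converges to a continuous function of $a$ that does not depend on $p$. This function vanishes only at $a=0$. It tends to infinity with $a$, because $F_0$ and $F_1$ approach mutually singular laws. Let $C_0(r,q_*)\ge13$ exceed, in each case, the first $a>0$ at which the function equals $r$. Then every $\rho_*\in(0,r)$ is available. The condition on atoms holds under the assumptions of the theorem.

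Passing to $\theta_N^b$ amounts to reweighting the true population law of $Z$ by $b$ while keeping $H$. In the index model this changes only $\eta_1$, so C2 holds.

In the mean model, the reweighted error satisfies $E|\epsilon|\le6$, but it may have a nonzero conditional mean $\mu(\mathbf x)$. We correct this by the device of Bahadur and Savage (1956). Given $\mathbf X=\mathbf x$, replace the error with probability $e$ by a uniform variable on an interval of length two centred at $-(1-e)\mu(\mathbf x)/e$. The conditional mean is now zero, and the first absolute moment is at most $13$. As $e\to0$, the resulting pair converges to $\theta_N^b$ in total variation. It lies in $\Theta_N$ for small $e$ whenever $\rho(\theta_N^b)<r$. Thus C2 holds, and Theorem 2 applies. □

### A.5. Proof of Theorem 4

*Equivalence.* We verify C1 with constant $W$ and apply Theorem 1 with the bound $0$ on the corresponding index.

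Suppose that $2^p/N\to0$, and choose $n=o(N)$ with $2^p/n\to0$. Let $\widehat f$ be the density of $Q_{n,\mathbf X}$ relative to $Q_{\mathbf X}$. Since $\mathrm{var}\{Q_{n,\mathbf X}(\mathbf x)\}\le Q_{\mathbf X}(\mathbf x)/n$, we have $E\|\widehat f-1\|_2^2\le2^p/n$, with norms in $L^2(Q)$. Combining $Q_{n,\mathbf X}$ with the conditional estimator of Appendix A.4 gives an estimator of $Q$ with density $\widehat f\,\widehat\ell$, and

$$
\|\widehat f\,\widehat\ell-1\|_2\le\Lambda\|\widehat f-1\|_2+\|\widehat\ell-1\|_2.
$$

By (A.7), with $y_0$ increasing sufficiently slowly, C1 follows.

In part (b), the densities of $Q_{\mathbf X}$ are equicontinuous and bounded away from zero. Use a histogram on equal cubes, whose number tends to infinity and is $o(n)$. Its bias tends to zero uniformly, and the preceding variance bound applies to the cubes. Thus $\|\widehat f-1\|_2\to0$ in probability uniformly, and the same argument proves (b).

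*Non-equivalence.* It suffices to consider subsequences along which $2^p/N$ has a limit in $(0,\infty]$. If the limit is infinite, Theorem 2 applies, because the verification of C2 did not use $p=o(N)$.

Suppose that the limit is finite. Take the index-model parameter of Appendix A.4, with $a>0$ and limiting index below $r$. Let $\mathcal X_+=\{x_1=1\}$ and $\mu_d=F_d(\mathbf X\in\mathcal X_+)$, so that $\mu_1>\mu_0$. Choose a subset $\mathcal X'\subset\mathcal X_+$ of size $\nu=2^{p-2}$ uniformly at random. Double $\eta_1$ on $\mathcal X'$ and set it to zero on $\mathcal X_+\setminus\mathcal X'$. This leaves $\mu_0$, $\mu_1$ and $\rho$ unchanged.

Let $m$ be the number of records in $\mathcal X_+$. In both experiments it is asymptotically normal with mean $N\mu$, where $\mu=\sum_dq_d\mu_d$. Its variance is $N\sum_dq_d\mu_d(1-\mu_d)$ in $\mathcal C_N$, and is larger by $Nv(\mu_1-\mu_0)^2$ in $\mathcal S_N$. Given $m$, the $\mathbf X$-values of these records are independent and uniform on $\mathcal X'$. Let $V$ be the number of distinct values among them.

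The occupancy theorem of Weiss (1958) states that, for deterministic $m$ with $m/\nu\to y\in(0,\infty)$,

$$
\frac{V-\nu(1-\mathrm e^{-m/\nu})}{\sqrt\nu}\Rightarrow\mathrm{Normal}\big[0,\ \mathrm e^{-y}\{1-(1+y)\mathrm e^{-y}\}\big].
$$

Put $V_0=\nu(1-\mathrm e^{-N\mu/\nu})$. Conditioning on $m$ and applying the delta method shows that $(V-V_0)/\sqrt N$ has a nondegenerate centred normal limit in each experiment. The limiting variance is strictly larger in $\mathcal S_N$.

Given the input sample, each unobserved point of $\mathcal X_+$ belongs to $\mathcal X'$ with probability at most $1/2$. This remains true conditionally on other unobserved points belonging to $\mathcal X'$. Consider the event that all records in $\mathcal X_+$ lie in $\mathcal X'$ and that $V\ge u$. It shows that every kernel has worst-case error at least

$$
\mathrm{pr}_{\rm target}(V\ge u)-\mathrm{pr}_{\rm source}(V\ge u-\log N)-2^{-\log N}.
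$$

Take $u=V_0+\sqrt N$ when the target is $\mathcal S_N$, and $u=V_0-\sqrt N$ when it is $\mathcal C_N$. In both cases the bound has a positive limit. □
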